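# What Does Sparse Convex Clustering Gain by Being Simultaneous?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse convex clustering finds clusters and informative features in one convex program. We ask how much this gains over doing the two tasks in turn, by alternating ordinary convex clustering with the removal of features whose between-cluster sum of squares is small. We measure the gain by the worst-case ratio of the signal strengths that the two methods need for exact recovery, and we determine it up to absolute constants for uniform fusion weights. With the Euclidean fusion norm and $n$ observations, the gain over $R$ rounds of alternation has order $n^{3/(4R)}$, however large the number $p$ of features. The gain over unlimited rounds is a universal constant between $2.07$ and $2.23$. With the $\ell_q$ norm, $1<q<\infty$, the gain over unlimited rounds has order $\min(n,p)^{|q-2|/(4q)}$, so it is bounded only for $q=2$. No assumption is made on the noise. We also show that the two methods can be far apart under nearest-neighbor weights.

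## 1 Introduction

Clustering high-dimensional data involves two decisions: which observations belong together, and which features matter. Let $X\in\mathbb R^{n\times p}$ have rows $X_i$ and centered columns $x_j$. The sparse convex clustering of Wang, Zhang, Sun and Fang (2018) makes both decisions by solving

$$
\min_{A\in\mathbb R^{n\times p}}\ \frac12\|X-A\|_F^2+\gamma_1\sum_{i<k}w_{ik}\|A_i-A_k\|_q+\gamma_2\sum_{j=1}^p u_j\|a_j\|_2 . \tag{1}
$$

Equal rows of the solution form the clusters, and nonzero columns are the selected features. Setting $\gamma_2=0$ gives ordinary convex clustering (Hocking et al., 2011; Chi and Lange, 2015).

The purpose of (1) is to make the two decisions simultaneously. The obvious competitor makes them sequentially. It discards the features with small between-cluster sum of squares, applies ordinary convex clustering to the rest, and repeats.

The two methods already differ on two observations $\pm v$ of one feature, with $w_{12}=1$ and $u_1=\sqrt2$. The solution of (1) vanishes when $|v|\le\gamma_1+\gamma_2$. The sequential method removes the feature only when $|v|\le\max(\gamma_1,\gamma_2)$. So the penalties can share the work of removing noise. In a large matrix they can share it in many more ways, since one acts on rows and the other on columns.

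In this article we determine how much this sharing is worth. The table shows the largest factor by which the sequential method can need more signal than (1), when $w_{ik}=1$ and both methods are optimally tuned.

| Fusion norm | Rounds | Worst-case factor |
|---|---|---|
| $q=2$ | $1$ | of order $n^{3/4}$ |
| $q=2$ | $R$ | of order $n^{3/(4R)}$ |
| $q=2$ | unlimited | between $2.07$ and $1+\sqrt{3/2}\approx2.225$ |
| $1<q<\infty$ | unlimited | of order $\min(n,p)^{\lvert q-2\rvert/(4q)}$ |
| $q=\infty$ | unlimited | at least $\frac12\min(n,p)^{1/4}$ |

### 1.1 Related Work

Wang et al. (2018) study prediction error and feature selection for (1) with $w_{ik}=1$. Later work gives other algorithms and extensions (Weylandt, Roddenberry and Allen, 2020; Chakraborty and Xu, 2020; Jiang et al., 2026).

For ordinary convex clustering with uniform weights, Chiquet, Gutierrez and Rigaill (2017) characterize the clusters by a dual condition. Jiang, Vavasis and Zhai (2020) and Dunlap and Mourrat (2024) develop this characterization. Our Lemma 1 extends it to two penalties. For $q=1$, problem (1) separates over columns, and its solution is the group soft-thresholding of the ordinary solution (Yu, 2013). We therefore consider $q>1$.

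Sequential methods form a second line of work. Some screen features once and then cluster (Azizyan, Singh and Wasserman, 2013; Banerjee, Mukherjee and Radchenko, 2017). Others alternate (Witten and Tibshirani, 2010; Arias-Castro and Pu, 2017; Ma, Wang and Fan, 2026). Arias-Castro and Pu examine by simulation how much repeated rounds help their method. We know of no earlier bound that compares (1) with a sequential method for $q>1$.

Our argument is modeled on peeling for the densest subgraph problem. There, greedy removal achieves a factor of two (Charikar, 2000), and a larger threshold reduces the number of passes (Bahmani, Kumar and Vassilvitskii, 2012). Splitting a matrix into a part with bounded rows and a part with bounded columns is an idea from Varopoulos (1974). The new difficulty here is that observations are merged rather than removed, and the merged groups may cut across the clusters of (1).

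### 1.2 Paper Organization

Section 2 defines the sequential method and relates it to (1). Section 3 states the main theorems. Section 4 discusses weights and tuning, and Section 5 summarizes. Proofs are in the Appendix.

## 2 Simultaneous and Sequential Selection

### 2.1 Model

The feature weights $u_j>0$ are arbitrary and fixed. Except in Proposition 1, we take $w_{ik}=1$. Let $q^*$ be the exponent dual to $q$.

A *model* is a pair $M=(\pi,S)$, where $\pi$ is a partition of the observations and $S$ is a set of features. Write $(\pi,S)\preceq(\pi',S')$ if $\pi'$ refines $\pi$ and $S\subseteq S'$.

For $\gamma=(\gamma_1,\gamma_2)\in[0,\infty)^2$, let $\hat A(X;\gamma)$ solve (1) and let $J(X;\gamma)$ be its model. Let $K(X;\lambda)$ be the partition given by ordinary convex clustering with parameter $\lambda$. The optimality conditions of (1) are

$$
X_i-\hat A_i=\sum_k z_{ik}+G_i,\qquad z_{ik}=-z_{ki}\in\gamma_1\,\partial\|\cdot\|_q(\hat A_i-\hat A_k),\qquad g_j\in\gamma_2u_j\,\partial\|\cdot\|_2(\hat a_j), \tag{2}
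$$

where $G$ has rows $G_i$ and columns $g_j$.

Let $P_\pi$ replace each row by its cluster mean, and let $X_S$ be $X$ with the columns outside $S$ set to zero. Then $\Pi_MX=P_\pi X_S$ is an orthogonal projection. The between-cluster sum of squares of feature $j$ is $\|P_\pi x_j\|_2^2$.

A matrix $F$ is a *$\pi$-flow of capacity $\lambda$* if

$$
F_i=\sum_{k\sim_\pi i}z_{ik}\quad\text{for some vectors with}\quad z_{ik}=-z_{ki},\quad\|z_{ik}\|_{q^*}\le\lambda .
$$

Such a matrix satisfies $P_\pi F=0$. We call $M=(\pi,S)$ *certified at $\gamma$* if

$$
X-\Pi_MX=F+G, \tag{3}
$$

where $F$ is a $\pi$-flow of capacity $\gamma_1$, $G_S=0$, and $\|g_j\|_2\le\gamma_2u_j$ for all $j$.

**Lemma 1.**

(a) *Let $1<q\le\infty$. If $M$ is certified at $\gamma$, then $J(X;\gamma)\preceq M$ and $\hat A(X;\gamma)=\hat A(\Pi_MX;\gamma)$.*

(b) *Let $1<q<\infty$. Then $J(X;\gamma)$ is certified at $\gamma$.*

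Following Dunlap and Mourrat, call a set of rows *$\lambda$-cohesive* if its deviations from its mean form a flow of capacity $\lambda$ on that set. For $\gamma_2=0$ and $1<q<\infty$, Lemma 1 reduces to the known fact that

$$
\text{the clusters of }K(X;\lambda)\text{ are the maximal }\lambda\text{-cohesive sets.} \tag{4}
$$

In particular, $K(X_S;\lambda)$ becomes coarser as $\lambda$ increases or $S$ shrinks.

### 2.2 Algorithm

**Algorithm 1 (sequential selection with $R\ge1$ rounds).**

1. Let $\pi_0$ consist of singletons, and let $S_0=\{1,\dots,p\}$.
2. For $t=1,\dots,R$:
   - *Screen:* $S_t=\{j\in S_{t-1}:\|P_{\pi_{t-1}}x_j\|_2>\gamma_2u_j\}$.
   - *Cluster:* $\pi_t=K(X_{S_t};\gamma_1)$.
3. Screen once more and return $Q_R(X;\gamma)=(\pi_R,S_{R+1})$.

The first screening is a variance filter. The sets $S_t$ decrease, so the algorithm stabilizes. We write $Q_\infty$ for its limit.

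**Lemma 2.** *Let $1<q<\infty$. Applied to a model $M$ certified at $\gamma$, either step of Algorithm 1 returns a model $M'\preceq M$ certified at $\gamma$.*

The initial model is trivially certified. Hence every iterate is certified, the partitions $\pi_t$ coarsen, and

$$
J(X;\gamma)\preceq Q_R(X;\gamma). \tag{5}
$$

Lemmas 1 and 2 also show that $J(X;\gamma)$ is itself fixed by both steps. So the two methods obey the same clustering and screening rules, but they may reach different fixed points.

## 3 Theoretical Properties

Put

$$
c_0=1+\sqrt{3/2},\qquad \delta=\left|\frac1q-\frac12\right|,
$$

and read $n^{3/(4R)}$ as $1$ when $R=\infty$. The first theorem is a converse to (5).

**Theorem 1.** *Suppose that either*

(a) *$q=2$, $1\le R\le\infty$ and $C=c_0\,n^{3/(4R)}$; or*

(b) *$1<q<\infty$, $R=\infty$ and $C=9\min(n,p)^{\delta/2}$.*

*Then, for all $X$, $u$ and $\gamma$,*

$$
J(X;C\gamma)\ \preceq\ Q_R(X;C\gamma)\ \preceq\ J(X;\gamma).
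$$

**Remark 1.** Take $q=2$ and $R=\infty$. Every pair merged by (1), and every feature discarded by (1), is also merged or discarded by Algorithm 1 once both tuning parameters are multiplied by $c_0$. The factor depends on neither the dimensions nor the number and sizes of the clusters.

Next we compare signal strengths. An *instance* consists of $X$, $u$ and a target model $M$. Its signal is $\Pi_MX$, the matrix of sample cluster means on the informative features. Rescale the signal and keep the residual fixed:

$$
X^\tau=\tau\,\Pi_MX+(X-\Pi_MX).
$$

The signal strengths needed for exact recovery under the best tuning are

$$
\tau_J=\inf\{\tau>0: J(X^\tau;\gamma)=M\text{ for some }\gamma\},\qquad
\tau_R=\inf\{\tau>0: Q_R(X^\tau;\gamma)=M\text{ for some }\gamma\}.
$$

**Theorem 2.** *In either case of Theorem 1, every instance satisfies $\tau_R\le C\tau_J$. If $R=\infty$, it also satisfies $\tau_J\le C\tau_\infty$.*

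Define the *gain* $\Gamma_q(n,p,R)$ as the least $C\ge1$ such that $\tau_R\le C\tau_J$ for all instances with at most $n$ observations and at most $p$ features. The last theorem shows that the factors above have the right order.

**Theorem 3.**

(a) *For finite $R$ and $p\ge R+3$,*
$$\tfrac17\,n^{3/(4R)}\le\Gamma_2(n,p,R)\le c_0\,n^{3/(4R)}.$$

(b) *For $1<q<\infty$,*
$$\tfrac12\min(n,p)^{\delta/2}\le\Gamma_q(n,p,\infty)\le9\min(n,p)^{\delta/2}.$$
*The lower bound also holds for $q=\infty$.*

(c) *$2.07\le\sup_{n,p}\Gamma_2(n,p,\infty)\le c_0$.*

**Remark 2.** Part (b) shows that the Euclidean norm is the only $\ell_q$ norm with $q>1$ for which the gain is bounded. Part (c) shows that the factor $2$ suggested by the two-point example is not the worst case.

**Remark 3.** The lower bounds hold, with the same proofs, if Algorithm 1 may use different tuning parameters in every round.

## 4 Practical Issues

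### 4.1 Selection of Weights

Theorem 1 is deterministic, so it covers data-dependent feature weights as long as both methods use the same ones throughout.

The lower bounds for $q=2$ do not rely on unequal feature weights. Replace feature $j$ by $N$ copies of $x_j/\sqrt N$, each with weight $u_j/\sqrt N$. By uniqueness the copies have equal fitted columns, so neither method changes. Any instance with rational $u_j^2$ is therefore equivalent to one with equal weights and more features. Our constructions allow rational $u_j^2$ with arbitrarily small loss.

The fusion weights do matter. In practice Wang et al. (2018) use the weights of Chi and Lange (2015),

$$
w_{ik}=\iota^m_{ik}\exp(-\phi\|X_i-X_k\|_2^2), \tag{6}
$$

where $\iota^m_{ik}$ indicates that one of the two points is among the $m$ nearest neighbors of the other. For these weights Theorem 1(a) fails by a polynomial factor.

**Proposition 1.** *Let $q=2$, $\phi\ge0$, $m\ge2$ even and $n\ge4m$, and use the weights (6) in both methods. There are $X$, $u$ and $\gamma\in(0,\infty)^2$ such that $\hat A(X;\gamma)=0$, while for every $0<C<\sqrt{n/2}/m^2$, Algorithm 1 at $C\gamma$ merges no observations and discards no features.*

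### 4.2 Selection of Tuning Parameters

With uniform weights and $q=2$, any $R\ge\log_2n$ gives $C<3.75$ in Theorems 1 and 2. By Theorem 3(a), order $\log n$ rounds are also necessary for a bounded factor.

Theorem 1 can also identify the model of (1) without solving (1). It gives

$$
Q_\infty(X;c_0\gamma)\preceq J(X;\gamma)\preceq Q_\infty(X;\gamma).
$$

Whenever these two runs of Algorithm 1 agree, their output is exactly the model selected by sparse convex clustering.

## 5 Summary

With uniform weights and the Euclidean norm, simultaneous selection can save a factor of order $n^{3/4}$ in signal over one round of screening and clustering. It saves at most a factor $2.23$ over repeated rounds. With other $\ell_q$ norms, or with nearest-neighbor weights, repetition does not close the gap.

These are worst-case results, and the gain under a particular noise distribution may be smaller. We have not determined the exact constant in Theorem 3(c), and we have no matching upper bound for $q=\infty$ or for the weights (6).

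## Appendix

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** (a) Write $\Pi=\Pi_M$. Let $\mathcal L$ be the objective in (1), let $\Omega$ be the sum of its two penalties, and put

$$
\Omega_M(A)=\gamma_1\sum_{i<k,\ i\sim_\pi k}\|A_i-A_k\|_q+\gamma_2\sum_{j\notin S}u_j\|a_j\|_2 .
$$

By Jensen's inequality, averaging within clusters does not increase the total fusion penalty between any two clusters. Zeroing columns does not increase it either, and $\|P_\pi a_j\|_2\le\|a_j\|_2$. Hence $\Omega(A)\ge\Omega(\Pi A)+\Omega_M(A)$.

By (3) and Hölder's inequality, $\langle X-\Pi X,A\rangle\le\Omega_M(A)$. Therefore

$$
\mathcal L(A)-\mathcal L(\Pi A)\ge\tfrac12\|A-\Pi A\|_F^2-\langle X-\Pi X,A\rangle+\Omega_M(A)\ge\tfrac12\|A-\Pi A\|_F^2 .
$$

So the minimizer lies in the range of $\Pi$, which means $J(X;\gamma)\preceq M$. The same holds for the data $\Pi X$. On that range the two objectives differ by a constant, so the minimizers agree.

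(b) Let $M=(\pi,S)=J(X;\gamma)$ and consider (2). For $i\not\sim_\pi k$, the norm is differentiable at $\hat A_i-\hat A_k$. So $z_{ik}$ depends only on the two clusters, and it vanishes outside $S$. For $j\in S$, the column $g_j$ is a multiple of $\hat a_j$. The contributions of these terms lie in the range of $\Pi_M$, as does $\hat A$.

The remaining terms are a $\pi$-flow of capacity $\gamma_1$ and the columns $g_j$ with $j\notin S$. Both lie in the kernel of $\Pi_M$. Applying $I-\Pi_M$ to (2) gives (3). ∎

**Proof of Lemma 2.** If screening removes feature $j$, put $g_j=P_\pi x_j$. This column has norm at most $\gamma_2u_j$, so (3) holds for the new model.

For the clustering step, let $\pi'=K(X_S;\gamma_1)$. Restricting (3) to the columns in $S$ shows that the clusters of $\pi$ are $\gamma_1$-cohesive for $X_S$. By (4), $\pi$ refines $\pi'$, and $X_S-P_{\pi'}X_S$ is a $\pi'$-flow of capacity $\gamma_1$.

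Replace each vector $z_{ik}$ of this flow by the average of $z_{i'k'}$ over $i'\sim_\pi i$ and $k'\sim_\pi k$. This represents $P_\pi X_S-P_{\pi'}X_S$ as a $\pi'$-flow of capacity $\gamma_1$. By antisymmetry, its vectors vanish on pairs inside a cluster of $\pi$. The old flow $F$ uses only such pairs. So the sum of the two flows has capacity $\gamma_1$, and with the old $G$ it certifies $(\pi',S)$. ∎

### A.2 Proof of Theorem 1

The first relation is (5). For the second, let $(\pi,S)=J(X;\gamma)$, with $F$ and $G$ as in (3). Run Algorithm 1 at $C\gamma$ and put $\lambda=C\gamma_1$. Let $\sigma_t$ be the common refinement of $\pi$ and $\pi_t$, and call its sets *pieces*.

It suffices to show that $\sigma_R=\pi$. In that case $\pi$ refines $\pi_R$, so $P_{\pi_R}F=0$. Each $j\notin S$ then has $\|P_{\pi_R}x_j\|_2\le\|g_j\|_2\le\gamma_2u_j$, so $j\notin S_{R+1}$.

We use one fact about each step of the algorithm.

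*Screening.* If $j\in S_t\setminus S$, then $x_j=f_j+g_j$ and

$$
C\gamma_2u_j<\|P_{\pi_{t-1}}x_j\|_2\le\|P_{\sigma_{t-1}}f_j\|_2+\gamma_2u_j .
$$

Since $g_j=0$ for $j\in S$, we get

$$
(C-1)\|g_j\|_2\le\|P_{\sigma_{t-1}}f_j\|_2\qquad\text{for all }j\in S_t. \tag{A.1}
$$

*Clustering.* Let $B$ be the ordinary convex clustering solution for $X_{S_t}$ at $\lambda$, with multipliers $z_{ik}$ as in (2). For any set $I$ of observations and $i\in I$, write

$$
(X_{S_t})_i=\xi_i+\sum_{k\in I}z_{ik},\qquad \xi_i=B_i+\sum_{l\notin I}z_{il}. \tag{A.2}
$$

The subdifferential of $\|\cdot-B_l\|_q$ is monotone for each $l$. Hence

$$
\langle\xi_i-\xi_k,\,B_i-B_k\rangle\ge\|B_i-B_k\|_2^2\qquad(i,k\in I). \tag{A.3}
$$

**Case (a): $q=2$.** For $c\in\pi$, let $e_c$ be the number of unordered pairs in $c$ that $\pi_t$ separates. Define

$$
\Phi_t=\sum_{c\in\pi}|c|\,e_c .
$$

These are nonincreasing integers with $\Phi_0\le n^3$. Also, $\Phi_t=0$ exactly when $\sigma_t=\pi$.

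*Step 1: an upper bound for the flow.* The matrix $Y=P_{\sigma_t}F$ is constant on pieces, and $\sum_{i<k\in c}\|Y_i-Y_k\|_2^2\le|c|\sum_{i\in c}\|Y_i\|_2^2$. Two applications of Cauchy–Schwarz give

$$
\|Y\|_F^2=\langle F,Y\rangle\le\gamma_1\sum_c\sum_{i<k\in c}\|Y_i-Y_k\|_2\le\gamma_1\sqrt{\Phi_t}\,\|Y\|_F .
$$

Combining this with (A.1) yields

$$
\|P_{\sigma_t}F\|_F\le\gamma_1\sqrt{\Phi_t},\qquad \|G_{S_t}\|_F\le\frac{\gamma_1\sqrt{\Phi_{t-1}}}{C-1}. \tag{A.4}
$$

*Step 2: spatial ranks.* Let $s_{ik}=(B_i-B_k)/\|B_i-B_k\|_2$, with $s_{ik}=0$ if $B_i=B_k$. Let $\rho$ have rows $\rho_i=\sum_{k\sim_\pi i}s_{ik}$. It is constant on pieces, and $P_\pi\rho=0$. We claim that

$$
\|\rho\|_F^2\ge\tfrac23\,\Phi_t . \tag{A.5}
$$

Fix $c\in\pi$, with pieces of sizes $m_a$. The rows of $B$ on different pieces of $c$ are distinct. Put

$$
T_2=\sum_{a\ne b}m_am_b^2,\qquad T_3=\sum_{a<b<d}m_am_bm_d .
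$$

Expand $\sum_{i\in c}\|\rho_i\|_2^2$. The square terms contribute $T_2$. Each triple of pieces contributes $2m_am_bm_d$ times the sum of the cosines of the angles of its triangle. For angles $\theta_1,\theta_2,\theta_3$, this sum is $1+4\prod_h\sin(\theta_h/2)\ge1$, also when the triangle is degenerate. Hence $\sum_{i\in c}\|\rho_i\|_2^2\ge T_2+2T_3$. Since $|c|e_c=T_2+3T_3$, (A.5) follows.

*Step 3: contraction.* Suppose $\Phi_t>0$. Use (A.2) with $I=c$ for each $c\in\pi$, and take the inner product with $\rho$:

$$
\langle X_{S_t},\rho\rangle=\sum_{i<k,\ i\sim_\pi k}\Big(\langle\xi_i-\xi_k,s_{ik}\rangle+\langle z_{ik},\rho_i-\rho_k\rangle\Big).
$$

The first terms have a positive sum by (A.3). In the second terms, either $B_i=B_k$ and $\rho_i=\rho_k$, or $z_{ik}=\lambda s_{ik}$. So they sum to $\lambda\|\rho\|_F^2$.

On the other hand, (3) and $P_\pi\rho=0$ give $\langle X_{S_t},\rho\rangle=\langle P_{\sigma_t}F_{S_t}+G_{S_t},\rho\rangle$. With (A.4) and (A.5), we obtain

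$$
\sqrt{2/3}\;C\gamma_1\sqrt{\Phi_t}\le\lambda\|\rho\|_F<\gamma_1\sqrt{\Phi_t}+\frac{\gamma_1\sqrt{\Phi_{t-1}}}{C-1}.
$$

In particular $\gamma_1>0$. Put $\kappa=\sqrt{3/2}$ and $\nu=n^{3/(4R)}\ge1$, so that $C=(1+\kappa)\nu$. Then $C-\kappa\ge\nu$ and $C-1\ge\kappa\nu$, so $(C/\kappa-1)(C-1)\ge\nu^2$. We conclude that

$$
\Phi_t>0\quad\Longrightarrow\quad\nu^4\,\Phi_t<\Phi_{t-1}.
$$

If $R$ is finite and $\Phi_R>0$, this gives $n^3\Phi_R<\Phi_0\le n^3$, which is impossible. If $R=\infty$, then eventually $\Phi_t=\Phi_{t-1}$, which forces $\Phi_t=0$.

**Case (b): $1<q<\infty$.** Take $t$ so large that the algorithm has stabilized, and write $\sigma=\sigma_t=\sigma_{t-1}$. Suppose $\sigma\ne\pi$.

Let $d=\min(n,p)^\delta$. Take $r=2$ if $p\le n$, and $r=q^*$ otherwise. Define the norm $N(Y)=(\sum_i\|Y_i\|_{q^*}^r)^{1/r}$. It satisfies

$$
\|y_j\|_2\le\|y'_j\|_2\text{ for all }j\quad\Longrightarrow\quad N(Y)\le d\,N(Y'). \tag{A.6}
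$$

For $r=2$, this follows by comparing the $\ell_{q^*}$ and $\ell_2$ norms of the rows. For $r=q^*$, $N$ is the entrywise $\ell_{q^*}$ norm, and we compare the norms of the columns.

Let $m_c^+$ be the size of the largest piece of $c\in\pi$. Define $\Psi>0$ by $\Psi^r=\sum_c|c|^r(|c|-m_c^+)$.

On a piece of size $m_a$, the rows of $P_\sigma F$ have $q^*$-norm at most $\gamma_1(|c|-m_a)$, because pairs inside the piece cancel. Treating the largest piece separately gives $\sum_am_a(|c|-m_a)^r\le2|c|^r(|c|-m_c^+)$. Hence $N(P_\sigma F)\le2\gamma_1\Psi$. By (A.1) and (A.6), the matrix $Y=P_\sigma(F+G)_{S_t}$ satisfies

$$
N(Y)\le2\gamma_1\Psi\Big(1+\frac d{C-1}\Big). \tag{A.7}
$$

We now bound $N(Y)$ from below, using a version of the diameter criterion for cohesion (see Dunlap and Mourrat, 2024). Let $I$ be a union of at least two pieces of $c$. Let $\bar B$ be the mean of $B$ on $I$, and let $V=\sum_{i<k\in I}\|B_i-B_k\|_q>0$. By (3), $Y$ and $P_\sigma X_{S_t}$ differ by a constant row on $c$. So (A.2) and (A.3) give

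$$
\lambda V<\sum_{i\in I}\langle(X_{S_t})_i,B_i-\bar B\rangle=\frac1{|I|}\sum_{i<k\in I}\langle Y_i-Y_k,B_i-B_k\rangle\le\frac{2V}{|I|}\max_{i\in I}\|Y_i\|_{q^*}.
$$

Write $Y_a$ for the row of $Y$ on piece $a$, and order the pieces of $c$ by increasing $\|Y_a\|_{q^*}$. Then $\|Y_a\|_{q^*}>\lambda(m_1+\dots+m_a)/2$ for $a\ge2$. If $c$ has at least two pieces, it follows that

$$
\sum_am_a\|Y_a\|_{q^*}^r>\Big(\frac\lambda2\Big)^r\int_{m_1}^{|c|}s^r\,ds\ge\Big(\frac\lambda2\Big)^r\frac{|c|^r(|c|-m_c^+)}{r+1}.
$$

Since $r+1\le2^r$, we get $N(Y)>\lambda\Psi/4$. With (A.7), this forces $\gamma_1>0$ and $(C-8)(C-1)<8d$. But $C=9\sqrt d$ gives $C-8\ge\sqrt d$ and $C-1\ge8\sqrt d$, a contradiction. ∎

### A.3 Proof of Theorem 2

The residual of $X^\tau$ does not depend on $\tau$. So if $M$ is certified at $\gamma$ for one value of $\tau$, it is certified at both $\gamma$ and $C\gamma$ for every value. In that case Lemma 1(a) and homogeneity give

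$$
\hat A(X^{C\tau};C\gamma)=\hat A(C\tau\Pi_MX;C\gamma)=C\,\hat A(X^\tau;\gamma). \tag{A.8}
$$

Suppose $J(X^\tau;\gamma)=M$. Then $M$ is certified, and Theorem 1 gives

$$
M=J(X^{C\tau};C\gamma)\preceq Q_R(X^{C\tau};C\gamma)\preceq J(X^{C\tau};\gamma)\preceq M .
$$

Hence $\tau_R\le C\tau_J$.

Conversely, suppose $Q_\infty(X^\tau;\gamma)=M=(\pi,S)$. Then $M$ is certified by Lemma 2, and it is fixed by both steps for $(X^\tau,\gamma)$. It is also fixed by both steps for $(X^{C\tau},C\gamma)$. For screening, both sides of the inequality scale by $C$. For clustering, apply (A.8) to the columns in $S$ with $\gamma_2=0$.

Both steps are monotone: a finer partition retains more features, and more features give a finer partition. By induction, all iterates for $(X^{C\tau},C\gamma)$ are $\succeq M$. Therefore

$$
M\preceq Q_\infty(X^{C\tau};C\gamma)\preceq J(X^{C\tau};\gamma)\preceq M ,
$$

and $\tau_J\le C\tau_\infty$. ∎

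### A.4 Proof of Theorem 3

The upper bounds follow from Theorem 2. For the lower bounds, we build noise that Algorithm 1 cannot remove with small tuning parameters. We then add signal that it loses with large ones.

A *$(D,R)$-obstruction* consists of a nonzero centered matrix $Y$, feature weights, and a partition $\beta$ of the rows into blocks, with two properties:

- The model $(\beta,\emptyset)$ is certified at $(1,1)$.
- If each block is clustered separately and all tuning parameters are below $D$, then $R$ rounds of Algorithm 1 do not return $(\beta,\emptyset)$.

**Lemma A.1.** *Let $1<q\le\infty$. If there is an $n_0\times p_0$ $(D,R)$-obstruction, then $\Gamma_q(n_0+4,p_0+3,R)\ge D$.*

**Proof.** Fix $\varepsilon>0$. Append two pairs of zero rows to $Y$, and put $n=n_0+4$. Call the blocks and the two pairs *groups*. Add three features:

- For $h=1,2$, *guard $h$* takes the values $\pm v_h$ on pair $h$ and is zero elsewhere. Its weight is $\sqrt2\,\omega_h$. Here $(v_1,\omega_1)=(1,\varepsilon)$ and $(v_2,\omega_2)=(1/\varepsilon,1/\varepsilon)$.
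- The *anchor* has weight $1$, is centered, and is constant on each group. Its values on different groups differ by at least $\Lambda$, where $\Lambda>2n$.

The target $M$ consists of the blocks, four singletons, and the three new features. Thus $X^\tau$ multiplies the new features by $\tau$ and leaves $Y$ unchanged. We will use the following consequence of (2):

$$
|X_{ij}-\hat A_{ij}|\le(n-1)\gamma_1+\gamma_2u_j . \tag{A.9}
$$

First let $q<\infty$.

*The simultaneous method.* Take $\tau=1+2\varepsilon$ and $\gamma=(1,1)$. Then $M$ is certified, so $J\preceq M$. By (A.9), the anchor is selected and no cluster meets two groups.

Let $\{i,k\}$ be pair $h$ and let $j$ be its guard. Suppose that the pair is merged or the guard is discarded. In either case $\hat A_{ij}=\hat A_{kj}$, and $z_{il}$ and $z_{kl}$ have the same $j$th coordinate for every $l\notin\{i,k\}$. Subtracting the two equations (2) in coordinate $j$ gives $2\tau v_h\le2+2\omega_h$. This says $\tau\le1+\varepsilon$, which is false. So $J=M$ and $\tau_J\le1+2\varepsilon$.

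*The sequential method.* Suppose it returns $M$ for some $\tau\le D$. A screening step with $\gamma_2\ge\tau$ would discard guard 2. A clustering step with $\gamma_1\ge\tau$ would merge pair 1 by Lemma 1(a), and the next screening would discard guard 1. So all tuning parameters are below $\tau$, and hence below $D$.

By (A.9) and induction, the anchor is always retained and no cluster meets two groups. By (4), each block is then clustered as if it were alone. This contradicts the definition of an obstruction. Thus $\tau_R\ge D$, and we let $\varepsilon\to0$.

*The case $q=\infty$.* Smoothness was used twice: to compare $z_{il}$ with $z_{kl}$, and to invoke (4). We replace both uses by taking $\Lambda$ large.

Fix a nonzero column $y$ of $Y$. By (A.9), there is $\tau_0>0$, independent of $\Lambda$, such that parameters below $\tau_0$ never merge rows that differ in $y$ and never discard $y$. So only $\tau\in[\tau_0,D]$ and $\tau=1+2\varepsilon$ need attention.

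For these $\tau$ and large $\Lambda$, (A.9) shows that the anchor is the unique largest coordinate, in absolute value, of every fitted difference between groups. Each multiplier between groups is then $\pm\gamma_1$ times the anchor's coordinate vector, with a sign that depends only on the two groups. So these multipliers vanish in the guard coordinates. In a clustering step, (2) restricted to a block becomes the optimality condition for a translate of that block alone. These are the two facts needed. ∎

**Two-point blocks.** The first two obstructions have a common form. Let $V=V'+V''$, with $V'$ and $V''$ entrywise nonnegative. Block $b$ has an even number $m_b$ of rows, half equal to $V_b$ and half equal to $-V_b$. Assume

$$
\|V'_b\|_{q^*}\le m_b/2,\qquad u_j^2=\sum_bm_b(V''_{bj})^2 .
$$

Then $(\beta,\emptyset)$ is certified at $(1,1)$. Indeed, take $z_{ik}=2V'_b/m_b$ from the positive half to the negative half, and let $G$ have rows $\pm V''_b$.

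Suppose block $b$ is clustered alone on the features $T$. By symmetry its fitted rows are $\pm a$, where $a$ minimizes $\frac{m_b}2\|(V_b)_T-a\|_2^2+\gamma_1\frac{m_b^2}2\|a\|_q$. So its halves merge exactly when

$$
\|(V_b)_T\|_{q^*}\le\gamma_1m_b/2 . \tag{A.10}
$$

**Part (a).** If $n^{1/R}<12$, the claimed lower bound is below $1$. Otherwise let $L=\lfloor n^{1/R}/6\rfloor\ge2$ and $D=L^{3/4}$. Use blocks $b=0,\dots,R$ of sizes $m_b=2L^{R-b}$, and features $j=1,\dots,R$. The only nonzero entries are

$$
V'_{j-1,j}=m_{j-1}/2,\qquad V''_{jj}=Dm_j/2 ,
$$

so $u_j=Dm_j^{3/2}/2$. When all parameters are below $D$, two implications hold:

- If block $j-1$ is unmerged, then $\|P_\pi y_j\|_2\ge m_{j-1}^{3/2}/2=Du_j$, so feature $j$ survives the next screening.
- If feature $j$ is present, then block $j$ is unmerged by (A.10).

By induction, $S_t$ contains features $t,\dots,R$, and blocks $t,\dots,R$ are unmerged in $\pi_t$. So block $R$ is unmerged after $R$ rounds, and we have a $(D,R)$-obstruction.

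Lemma A.1 uses $R+3$ features and at most $4L^R+4\le6L^R\le n$ observations. Finally, $D\ge(n^{1/R}/12)^{3/4}\ge n^{3/(4R)}/7$.

**Part (b).** Let $\nu=\min(n,p)$. The bound is below $1$ if $\nu<6$. Otherwise let $k=\lfloor\nu/2\rfloor-2\ge\nu/7$ and $D=k^{\delta/2}$. Use $k$ blocks of size two and $k$ features. With $E$ the all-ones matrix, take

$$
(V',V'')=\begin{cases}(I,\ Dk^{-1/q^*}E),&q\ge2,\\ (k^{-1/q^*}E,\ DI),&q<2.\end{cases}
$$

In the first case $u_j=\sqrt2/D$ and $\|y_j\|_2\ge\sqrt2$. In the second, $u_j=\sqrt2D$ and $\|y_j\|_2\ge\sqrt2D^2$. In both cases $\|y_j\|_2\ge Du_j$ and $\|V_b\|_{q^*}\ge D$.

So parameters below $D$ never discard a feature or merge a block. Lemma A.1 applies, and $D\ge(\nu/7)^{\delta/2}\ge\nu^{\delta/2}/2$.

**Part (c).** We first note a rotation device. Suppose $Y=F+G$ and $\|Y\|_F>D\|G\|_F$. The symmetric matrix $Y^\top Y-D^2G^\top G$ has positive trace. By the Schur–Horn theorem, an orthogonal change of feature coordinates makes its diagonal constant, and hence positive. In these coordinates we can choose weights with

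$$
\|g_j\|_2<u_j<\|y_j\|_2/D\qquad\text{for all }j. \tag{A.11}
$$

For $q=2$, this change affects neither flow capacities nor the partitions of ordinary convex clustering.

Let $D=2.07$ and use a single block of $N$ rows in $\mathbb R^N$. Let $B$ be obtained by centering the rows $T^ie_i$, where $T>1$. For $\eta>0$ put

$$
Y_i=\eta B_i+D\sum_{k\ne i}\frac{B_i-B_k}{\|B_i-B_k\|_2}.
$$

By (2), ordinary convex clustering of $Y$ at $D$ has solution $\eta B$, whose rows are distinct. By (4), no smaller parameter merges anything. As $T\to\infty$ with $\eta B\to0$, the matrix $Y$ tends to $DH$, where

$$
H_i=(i-1)e_i-\sum_{k>i}e_k .
$$

Let $F$ be the flow with $z_{ik}=0.96\,e_i-0.28\,e_k$ for $k<i$. It has capacity $1$, and $F_{ii}=0.96(i-1)+0.28(N-i)$. The off-diagonal entries of $F$ and $H$ are bounded. So, as $N\to\infty$,

$$
\frac{\|H\|_F^2}{N^3}\to\frac13,\qquad \frac{\|DH-F\|_F^2}{N^3}\to\int_0^1\big(1.11s-0.28(1-s)\big)^2ds=\frac{0.9997}3 .
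$$

For suitable $N$, $T$ and $\eta$, the matrix $G=Y-F$ therefore satisfies $\|Y\|_F>D\|G\|_F$. Rotate and choose weights as in (A.11). Then the model with one block and no features is certified at $(1,1)$, while parameters below $D$ discard nothing and merge nothing. This is a $(2.07,\infty)$-obstruction, and Lemma A.1 completes the proof. ∎

### A.5 Proof of Proposition 1

Let $D=\sqrt{n/2}/m^2$, and let $\theta<7/n$ be the angle of one $n$th of a full turn. Take indices modulo $n$. In $\mathbb R^n\oplus\mathbb R^2$ define $X_i=F_i+G_i$, where

$$
F_i=\Big(\sum_{k=0}^{m-1}e_{i+k}-\sum_{k=m}^{2m-1}e_{i+k},\ 0\Big),\qquad G_i=\Big(0,\ D^{-1}(\cos i\theta,\sin i\theta)\Big).
$$

The columns of $X$ are centered.

*The weights.* We have $\langle F_i,F_{i+\ell}\rangle=2m-3\ell$ for $0\le\ell\le m$, and this inner product is at most $0$ for $m\le\ell\le n/2$. Also, $\|G_i-G_{i+\ell}\|_2$ increases for $\ell\le n/2$. So the $m$ nearest neighbors of $i$ are $i\pm1,\dots,i\pm m/2$. The weights (6) depend only on the cyclic lag, and the largest is the lag-one weight $w$.

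*The simultaneous method.* Taking partial sums of the coordinates gives $F_i=Z_i-Z_{i-1}$, where $Z_i$ has fewer than $2m$ nonzero entries, each at most $m$ in absolute value. Thus $\|Z_i\|_2\le m^2$.

Since $\|X\|_F^2\ge2mn>n=D^2\|G\|_F^2$, we may rotate the features and choose $u$ as in (A.11). This leaves the weights (6) unchanged. At $\gamma=(m^2/w,1)$, the multipliers $z_{i,i+1}=Z_i$ and the matrix $G$ satisfy the weighted optimality conditions at $A=0$. So $\hat A(X;\gamma)=0$.

*The sequential method.* Let $C<D$, and let $B$ be the ordinary weighted solution at $C\gamma_1$, written in the original coordinates. We have $X_{i+1}=OX_i$, where the orthogonal map $O$ shifts the first $n$ coordinates and rotates the last two by $\theta$. Uniqueness gives $B_{i+1}=OB_i$. Hence either the rows of $B$ are distinct, or its last two columns vanish.

In the second case, take the inner product of the optimality conditions with $G$. This gives

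$$
\frac n{D^2}=\|G\|_F^2\le C\gamma_1\sum_{i<k}w_{ik}\|G_i-G_k\|_2\le Cm^2\,\frac{n\theta}D\sum_{\ell=1}^{m/2}\ell\le\frac{2Cm^4}D .
$$

Since $n=2m^4D^2$, it follows that $C\ge D$, a contradiction. So no observations are merged, and by (A.11) no feature is discarded. ∎
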